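# Asymptotic normality for the kernel estimator of conditional median under total positivity: the sharp bandwidth condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{X_i,Y_i\}$ be generated by a stationary totally positive (MTP$_2$) random field, with $X_i$ formed by $d$ coordinates of the field and $Y_i$ any Borel function of finitely many coordinates. Let $\chi_n$ be the sum of the pairwise Kendall's taus of the underlying variables, divided by the sample size $n$. Assume that the finite-dimensional densities are positive, the taus tend to zero, and the usual local regularity and bandwidth conditions hold. We prove that the kernel estimators of the conditional distribution function and the conditional median have the same limit laws as for independent data whenever $h_n^d\chi_n\to0$. No mixing, moment or summability condition is needed, and Gaussian examples show that this bandwidth condition cannot be weakened. For sequences, decay of order $k^{-2/(d+2)}$ suffices for every undersmoothing bandwidth, and this exponent is sharp. We also prove Donsker's theorem for $\{Y_i\}$ for every stationary totally positive field with summable taus.

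*AMS subject classification:* primary 62G08; secondary 60F17, 60E15

*Keywords:* Associated processes; Conditional median; Empirical process; Kendall's tau; Long-range dependence; Total positivity

## 1. Introduction

The conditional median is a basic tool of robust nonparametric regression. Let $\{X_i,Y_i\}_{i\in\mathbf Z^\nu}$ be stationary, with $X_i\in\mathbf R^d$, $d\ge1$, and $Y_i\in\mathbf R$, and suppose that it is observed on a set $\Lambda_n$ of $n$ sites. Write $F(y|x)=P(Y_0\le y\,|\,X_0=x)$ and $\theta(x)=\inf\{y:F(y|x)\ge\frac12\}$. For a bandwidth $h_n$, put $K_i=I(\|X_i-x_0\|\le h_n)$ and $N_n=\sum_{i\in\Lambda_n}K_i$. The $L_1$-norm kernel estimator of $\theta(x_0)$ is

$$\theta_n(x_0)=\inf\{y:F_n(y|x_0)\ge\tfrac12\},\qquad F_n(y|x_0)=\frac1{N_n}\sum_{i\in\Lambda_n}K_iI(Y_i\le y).\tag{1.1}$$

Both are set to zero if $N_n=0$.

Zhou and Liang [24] proved asymptotic normality of $\theta_n(x_0)$ for $\alpha$-mixing sequences. Lin and Li [12] proved it for associated sequences, so that mixing coefficients could be replaced by covariances, which are easier to check. Related estimators were treated by Roussas [20] and Masry [14]. The replacement has a considerable price. Among other things, [12] requires finite variances, a uniform bound on joint densities, and

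$$\sum_k k^{\delta}\,|\mathrm{Cov}(X_{0p},X_{kq})|<\infty\quad\text{for some }\delta>1+4/d.\tag{1.2}$$

It also leaves a tradeoff between the bandwidth and the decay of the covariances [12, Remark 5].

Much more is true for Gaussian and linear processes. There a sufficiently small window removes even long-range dependence; see Csörgő and Mielniczuk [5], Honda [9] and Wu and Mielniczuk [23]. Such decorrelation is called whitening by windowing [8]. The proofs under long memory use the Gaussian or linear structure. We show that a positive dependence property is enough, and we find the sharp tradeoff under it.

**Definition.** A finite family of real random variables is *totally positive* (MTP$_2$) if it has a density $p$, with respect to a product of $\sigma$-finite measures, such that

$$p(z)p(z')\le p(z\wedge z')p(z\vee z')\quad\text{for all }z,z'.\tag{1.3}$$

An infinite family is totally positive if each finite subfamily is.

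This is the lattice condition of Fortuin, Kasteleyn and Ginibre [7], by which association is usually verified in statistical mechanics. It is essentially the form of association that survives conditioning [11,16], which makes it natural in conditional estimation. We measure dependence by Kendall's tau,

$$\tau_{st}=E\{\mathrm{sgn}(\xi_s-\xi_s')\,\mathrm{sgn}(\xi_t-\xi_t')\},$$

where $\xi'$ is an independent copy of the family $\xi$.

Our main result concerns totally positive fields with positive densities whose taus tend to zero. Under local regularity, the limit theory of (1.1) for independent data remains valid as soon as $h_n^d\chi_n\to0$, with $\chi_n$ as in (2.1). For sequences and the bandwidths of [12, Theorem 1], decay of order $k^{-2/(d+2)}$ thus takes the place of (1.2). No Gaussian, linear or Markov structure is assumed.

The method also applies to the ordinary empirical process. For associated sequences with uniform marginals and covariances $O(k^{-a})$, Louhichi [13] proved Donsker's theorem when $a>4$. Demichev [6] used an inequality of Matuła [15] to reach $a>(5+\sqrt{17})/4$ under pairwise stochastic monotonicity. To our knowledge, this was also the best general result for totally positive sequences. Under total positivity we need only summability, and we allow fields and arbitrary Borel functions of finitely many coordinates.

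Two difficulties have to be overcome. First, the summands are discontinuous, while the covariance inequality for associated variables needs Lipschitz functions. We avoid smoothing by conditioning on the unordered pairs $\{\xi_s,\xi'_s\}$, which leaves an associated system of signs. This device is known as folding [2], and it underlies cluster swapping [4,21]. For two variables, its link with Kendall's tau is implicit in Nelsen [17]. To the signs we apply ideas of Newman [18] and Newman and Wright [19]. Second, whitening requires the dependence between two windows to be small *relative to the product of their probabilities*, uniformly as they shrink. Lemma 3, our main new tool, provides such a bound.

Section 2 contains the assumptions and results, Section 3 the lemmas, and Section 4 the proofs of the theorems. We write $\xrightarrow{d}$ for convergence in distribution and $\Rightarrow$ for weak convergence in $\ell^\infty(\mathbf R)$. The letter $C$ stands for constants that depend on neither the bandwidth nor $\Lambda_n$.

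## 2. Assumptions and main results

Let $\xi=\{\xi_s\}$ be indexed by $\mathbf Z^\nu\times\{1,\dots,m\}$, and write $s+i$ for the translate of $s$ by $i\in\mathbf Z^\nu$. Fix finite index sets $Q\subset A$ with $|Q|=d$, and a Borel function $g:\mathbf R^A\to\mathbf R$. The observations are given by

$$Z_i=(\xi_{s+i})_{s\in A},\qquad X_i=(\xi_{q+i})_{q\in Q},\qquad Y_i=g(Z_i).$$

Since $g$ is arbitrary, the process $\{X_i,Y_i\}$ need not be associated. Put

$$\tau(k)=\sum_{s\in A}\sum_{t\in A+k}\tau_{st},\qquad \chi_n=\frac1n\sum_{i,j\in\Lambda_n}\tau(j-i).\tag{2.1}$$

We use the following conditions at the point $x_0=(x_{0q})_{q\in Q}$.

**A1.** The field $\xi$ is strictly stationary and totally positive.

**A2.** (i) $\tau(k)\to0$ as $\|k\|\to\infty$.

(ii) The densities in (1.3) can be chosen strictly positive.

(iii) For each $q\in Q$, the variable $\xi_q$ has a bounded Lebesgue density near $x_{0q}$ and falls on each side of $x_{0q}$ with positive probability.

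**A3.** (i) Near $x_0$, the vector $X_0$ has a density $f$ that is continuous and positive at $x_0$, and $\sup_y|F(y|x)-F(y|x_0)|\le M\|x-x_0\|$.

(ii) $F(\cdot|x_0)$ has a derivative $f(\theta(x_0)|x_0)>0$ at $\theta(x_0)$.

**Remark 1** (Discussion of conditions).

(D1) Under A1, $\tau_{st}\ge0$ by Lemma 1. For continuous marginals $F_s,F_t$, the theorem of Capéraà and Genest [3] gives, for totally positive pairs,

$$\tau_{st}\le12\,\mathrm{Cov}(F_s(\xi_s),F_t(\xi_t)).\tag{2.2}$$

If the variances are finite and the marginal densities are bounded by $M_0$, Hoeffding's identity then yields $\tau_{st}\le12M_0^2\,\mathrm{Cov}(\xi_s,\xi_t)$. In that case our conditions can be checked with ordinary covariances.

(D2) Total positivity is stronger than association, and we do not treat negative association. Thus Theorem 1 does not contain the theorem of [12]. Our basic inequality (3.2) is false under association alone. For Andrews' sequence [1], $\xi_k=\sum_{j\ge0}2^{-j-1}v_{k-j}$ with independent fair bits $v_j$, the tau at lag $k$ is $2^{-k}$. Yet $v_0$ is a Borel function both of $\xi_0$ and of $\xi_k$.

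**Example 1.** Conditions A1 and A2(ii) hold for stationary Markov chains with a positive transition density satisfying (1.3) [11]. An instance is $\xi_{i+1}=b(\xi_i)+e_{i+1}$, where $b$ is nondecreasing and the i.i.d. errors have a positive log-concave density. One may take $X_i=(\xi_{i-1},\dots,\xi_{i-d})$ and $Y_i=\xi_i$.

They also hold for a centered Gaussian field whose covariance is the Green function of a transient symmetric random walk. Indeed, on a finite set $S$ the inverse covariance matrix is $I-P_S$, where $P_S\ge0$ is the kernel of the next visit to $S$. Its off-diagonal entries are nonpositive, which gives (1.3).

Both conditions are preserved by independent unions. Hence they cover models $Y_i=g(X_i,\varepsilon_i)$ whose design and errors are independent fields of these kinds, with any regression function and tails of any weight.

Let $\lambda=L_df(x_0)$, where $L_d$ is the volume of the unit ball in $\mathbf R^d$. Let $F_h(y)=P(Y_0\le y\,|\,\|X_0-x_0\|\le h)$, and let $\mathbb B$ be a Brownian bridge.

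**Theorem 1.** *Suppose that A1–A3 hold, $h_n\to0$ and $nh_n^d\to\infty$.*

(a) *We have*

$$\theta_n(x_0)-\theta(x_0)=O_P\big(h_n+(nh_n^d)^{-1/2}+(\chi_n/n)^{1/2}\big).\tag{2.3}$$

(b) *If*

$$h_n^d\chi_n\to0,\tag{2.4}$$

*then*

$$(nh_n^d)^{1/2}\{F_n(\cdot|x_0)-F_{h_n}\}\Rightarrow\lambda^{-1/2}\,\mathbb B(F(\cdot|x_0)).\tag{2.5}$$

(c) *If (2.4) holds and $nh_n^{d+2}\to0$, then $F_{h_n}$ may be replaced by $F(\cdot|x_0)$ in (2.5), and*

$$(nh_n^d)^{1/2}\{\theta_n(x_0)-\theta(x_0)\}\xrightarrow{d}N\Big(0,\frac1{4\lambda f^2(\theta(x_0)|x_0)}\Big).\tag{2.6}$$

**Remark 2.** If $\sum_k\tau(k)<\infty$, then (2.4) holds for every $h_n\to0$, so there is no tradeoff. In general A2(i) gives $\chi_n=o(n)$. Bandwidths satisfying all the conditions of (c) therefore exist however slowly the taus decay.

For $\nu=1$ and $\tau(k)=O(k^{-a})$ with $0<a<1$, we have $\chi_n=O(n^{1-a})$. Hence (2.4) follows from $nh_n^{d+2}\to0$ whenever $a\ge2/(d+2)$.

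The next example, a median version of the Gaussian dichotomy in [5], shows that these statements are sharp.

**Example 2.** Let $0<a<1$, $\gamma=(1-a)/2$ and $\Lambda_n=\{1,\dots,n\}$. Let $\{Y_i\}$ be a stationary standard Gaussian sequence with spectral density proportional to $(1-\cos w)^{-\gamma}$. Its correlations satisfy $r(k)\sim ck^{-a}$ with $c>0$ [10]. The function $1-(1-\cos w)^\gamma$ is a convex combination of powers of $\cos w$, so it is the characteristic function of a symmetric law on $\mathbf Z$. Thus $r$ is proportional to a Green function, and Example 1 applies.

Let the $X_i$ be i.i.d. standard normal vectors independent of $\{Y_i\}$. Then A1–A3 hold with $Z_i=(X_i,Y_i)$, $\theta(x_0)=0$ and $\tau(k)=\frac2\pi\arcsin r(k)$ for $k\ne0$. For $h_n\to0$ and $nh_n^d\to\infty$, we claim that

$$v_n^{-1/2}\theta_n(x_0)\xrightarrow{d}N(0,1),\qquad v_n=\frac\pi2\Big(\frac1{\lambda nh_n^d}+\frac{\chi_n}n\Big).\tag{2.7}$$

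Put $y_n=tv_n^{1/2}$, $\psi_i=I(Y_i\le y_n)-\frac12$ and $p_n=EK_0\sim\lambda h_n^d$. Outside the negligible event $N_n=0$, we have $\theta_n(x_0)\le y_n$ exactly when

$$\frac1{np_n}\sum_i(K_i-p_n)\psi_i+\frac1n\sum_i\psi_i\ge0.\tag{2.8}$$

Given $\{Y_i\}$, the first term has variance $(1-p_n)/(4np_n)$. By the Berry–Esseen theorem it is asymptotically normal, uniformly in $\{Y_i\}$.

Let $\Phi$ be the standard normal distribution function. The Hermite expansion gives $\psi_i=\Phi(y_n)-\frac12-\Phi'(y_n)Y_i+R_i$, with $ER_i=0$ and $|\mathrm{Cov}(R_i,R_j)|\le r(i-j)^2$. Also $\sum_{i,j}r(i-j)\sim\frac\pi2n\chi_n$ and $\sum_{i,j}r(i-j)^2=o(n\chi_n)$. The left side of (2.8), divided by $(v_n/2\pi)^{1/2}$, therefore tends to $N(t,1)$. This proves (2.7).

In this example (2.6) holds if and only if (2.4) does, and both stochastic terms of (2.3) are attained. If $a<2/(d+2)$, then (2.6) fails for some bandwidths with $nh_n^d\to\infty$ and $nh_n^{d+2}\to0$.

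Theorem 1 rests on a finite-sample inequality for all bounded local sums. Put $I_q=[x_{0q}-h,x_{0q}+h]$. Call a Borel function $\phi$ on $\mathbf R^A$ an *$h$-window function* if it vanishes unless $z_q\in I_q$ for all $q\in Q$. Define

$$S_n(\phi)=(nh^d)^{-1/2}\sum_{i\in\Lambda_n}\{\phi(Z_i)-E\phi(Z_0)\},$$

and let $S_n^*(\phi)$ be the same sum for independent copies of $Z_0$.

**Theorem 2.** *Suppose that A1 and A2 hold. There are $C,h_0>0$ such that, for all $h\le h_0$, all $\Lambda_n$, all $h$-window functions with $|\phi|\le1$ and all real $u$,*

$$\big|Ee^{\mathrm iuS_n(\phi)}-Ee^{\mathrm iuS_n^*(\phi)}\big|\le Cu^2(h+h^d\chi_n),\tag{2.9}$$

$$\big|\mathrm{Var}\,S_n(\phi)-\mathrm{Var}\,S_n^*(\phi)\big|\le C(h+h^d\chi_n).\tag{2.10}$$

Finally, let $F(y)=P(Y_0\le y)$ and $F_n(y)=n^{-1}\sum_{i\in\Lambda_n}I(Y_i\le y)$.

**Theorem 3.** *Suppose only that A1 holds.*

(a) *With $C$ depending only on $|A|$,*

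$$nE\sup_y|F_n(y)-F(y)|^2\le C\chi_n.\tag{2.11}$$

*If $|A|=1$, $Y_i=Z_i$ and $F$ is continuous, the left side is also at least $\chi_n/12$.*

(b) *If $\sum_k\tau(k)<\infty$ and the $\Lambda_n$ are growing cubes, then $n^{1/2}(F_n-F)$ converges weakly in $\ell^\infty(\mathbf R)$ to a tight centered Gaussian process with covariance*

$$\sum_k\mathrm{Cov}\{I(Y_0\le y),I(Y_k\le y')\}.$$

**Remark 3.** In the second case of (a), with observations on cubes, summability of the taus is necessary and sufficient for the root-$n$ rate in mean square.

## 3. Some useful lemmas

We need three standard facts; see Karlin and Rinott [11].

**(T1)** A totally positive vector is associated: bounded nondecreasing functions of it have nonnegative covariance.

**(T2)** Let $P$ be a totally positive law. Let $B_1,\dots,B_4$ be Borel sets such that $z\in B_1$ and $z'\in B_2$ imply $z\wedge z'\in B_3$ and $z\vee z'\in B_4$. Then $P(B_1)P(B_2)\le P(B_3)P(B_4)$. In particular, discretizing each coordinate by a finite partition into intervals preserves total positivity, and so does taking marginals of the discretized law.

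**(T3)** If two laws on a finite grid satisfy $\mu(z)\mu'(z')\le\mu(z\wedge z')\mu'(z\vee z')$ for all $z,z'$, then they can be coupled so that the first vector is coordinatewise at most the second. This is Holley's inequality combined with Strassen's theorem.

For a finite totally positive family $\xi$ with independent copy $\xi'$, put $\sigma_s=\mathrm{sgn}(\xi_s-\xi_s')$. Let $\mathcal F$ be generated by all the $\xi_s\wedge\xi_s'$ and $\xi_s\vee\xi_s'$. For a field, we apply this to the finitely many coordinates in use. Write $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$ and $\beta(U,V)=\|P_{UV}-P_U\otimes P_V\|$.

**Lemma 1.** (a) *Given $\mathcal F$, the vector $\sigma$ is associated and has the same law as $-\sigma$.*

(b) *Let $G_1,G_2$ be bounded real Borel functions of $(\xi,\xi')$. Suppose that exchanging $\xi_s$ with $\xi'_s$ changes $G_1$ by at most $a_s$ and $G_2$ by at most $b_s$, where $a_s,b_s\ge0$ are bounded and $\mathcal F$-measurable. Then*

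$$|\mathrm{Cov}(G_1,G_2|\mathcal F)|\le\frac14\sum_{s,t}a_sb_tE(\sigma_s\sigma_t|\mathcal F).\tag{3.1}$$

*If $G_1$ and $G_2$ depend on $\xi$ only, then*

$$|\mathrm{Cov}(G_1,G_2)|\le\frac12\sum_{s,t}E(a_sb_t\sigma_s\sigma_t).\tag{3.2}$$

(c) *If $U=(\xi_s)_{s\in S}$ and $V=(\xi_t)_{t\in T}$ with $S\cap T=\emptyset$, then $\beta(U,V)\le2^{|S|}\sum_{s\in S}\sum_{t\in T}\tau_{st}$.*

**Proof.** The set of tied coordinates is $\mathcal F$-measurable. For a sign vector $v$ on the remaining coordinates, let $z(v)$ take the larger of $\xi_s,\xi'_s$ where $v_s=1$, and the smaller elsewhere. Then $\xi=z(\sigma)$ and $\xi'=z(-\sigma)$. The reference measure of $(\xi,\xi')$ is invariant under each exchange, so

$$P(\sigma=v|\mathcal F)\propto p(z(v))\,p(z(-v)).$$

This weight is even in $v$, and each factor satisfies (1.3) in $v$. Now (T1) gives (a).

Put $L_1=\frac12\sum a_s\sigma_s$ and $L_2=\frac12\sum b_t\sigma_t$. Given $\mathcal F$, the four variables $L_j\pm G_j$ are nondecreasing in $\sigma$. The conditional covariances of $L_1+G_1$ with $L_2-G_2$, and of $L_1-G_1$ with $L_2+G_2$, are therefore nonnegative. Adding them gives $\mathrm{Cov}(G_1,G_2|\mathcal F)\le\mathrm{Cov}(L_1,L_2|\mathcal F)$. Replacing $G_1$ by $-G_1$ completes the proof of (3.1).

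Next, $\mathrm{Cov}(G_1(\xi),G_2(\xi))=E[\{G_1(\xi)-G_1(\xi')\}G_2(\xi)]$. The expression in braces is odd in $\sigma$, hence conditionally centered, and the exchange at $s$ changes it by at most $2a_s$. Thus (3.2) follows from (3.1).

For (c), let $B$ be a Borel set and write

$$I_B(U,V)-I_B(U,V')=\sum_v I(\sigma_S=v)\{I_B(z(v),V)-I_B(z(v),V')\},$$

where $v$ runs over at most $2^{|S|}$ values. Each expression in braces is conditionally centered. Apply (3.1) to each term, with $a_s=I(s\in S)$ and $b_t=2I(t\in T)$, and take expectations. Since $(U,V')$ has law $P_U\otimes P_V$, the claim follows. □

A *window* for a vector $U$ is an event $B=\{U_s\in J_s\text{ for all }s\in S_0\}$, where the $J_s$ are nonempty bounded intervals and $S_0$ is a subset of the coordinates. Let $B^-$ and $B^+$ be the events that all these coordinates lie below, respectively above, their intervals. If $S_0$ is empty, all three events are certain. We write intersections as products.

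**Lemma 2.** *Let $(U,V)$ be totally positive on a finite grid. Let $B$ be a window for $U$ with $P(B)>0$ and $P(B^\pm)\ge\eta>0$. Then*

$$\|P_{UV|B}-P_{U|B}\otimes P_V\|\le3\beta(U,V)/\eta.\tag{3.3}$$

**Proof.** For $u$ in the support of $U$, let $\pi_u$ be the law of $V$ given $U=u$, and put $\Delta(u)=\|\pi_u-P_V\|$. Then $E\Delta(U)=\beta(U,V)$, and the left side of (3.3) equals $E\{\Delta(U)|B\}$.

For $u\le u'$, (1.3) gives

$$\pi_u(v)\pi_{u'}(v')\le\pi_u(v\wedge v')\pi_{u'}(v\vee v').\tag{3.4}$$

By (T3), $\pi_u$ increases stochastically with $u$. Moreover, if $\pi_{u'}(v')>\pi_u(v')$ and $v\ge v'$, then (3.4) gives $\pi_{u'}(v)\ge\pi_u(v)$. Hence $\|\pi_{u'}-\pi_u\|=\pi_{u'}(T)-\pi_u(T)$, where $T$ is the increasing set generated by $\{\pi_{u'}>\pi_u\}$.

Let $u^-\le u\le u^+$, and take this set $T$ for the pair $u,u^+$. Then

$$\|\pi_{u^+}-\pi_u\|\le\pi_{u^+}(T)-\pi_{u^-}(T)\le\Delta(u^+)+\Delta(u^-),$$

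so $\Delta(u)\le\Delta(u^-)+2\Delta(u^+)$. The pairs $(P_{U|B^-},P_{U|B})$ and $(P_{U|B},P_{U|B^+})$ satisfy the hypothesis of (T3). The three laws can thus be coupled in increasing order, and

$$E\{\Delta(U)|B\}\le E\{\Delta(U)|B^-\}+2E\{\Delta(U)|B^+\}\le3\beta(U,V)/\eta.\qquad\square$$

**Lemma 3.** *Let $(U,V)$ be totally positive, and let $B$ and $H$ be windows for $U$ and $V$, respectively. Then*

$$P(BH)P(B^+H^-)\le P(B)P(H).\tag{3.5}$$

*Suppose further that $P(B^\pm),P(H^\pm)\ge\eta>0$ and $\beta=\beta(U,V)\le\eta^2/6$. Then, for every Borel function $\psi$ with $|\psi|\le1$ that vanishes outside the product of the two windows,*

$$\Big|\int\psi\,dP_{UV}-\int\psi\,d(P_U\otimes P_V)\Big|\le165\,\eta^{-2}\beta\,P(B)P(H).\tag{3.6}$$

**Proof.** By (T2),

$$P(BH)P(B^+H^-)\le P(B^+H)P(BH^-),\qquad P(B^+H)P(BH^+)\le P(BH)P(B^+H^+).\tag{3.7}$$

The first inequality implies (3.5).

For (3.6) we may assume $P(B)P(H)>0$. We may also work on a finite grid compatible with the windows. Indeed, discretization preserves total positivity and does not increase $\beta$, and the total variation of a signed measure is the supremum of the total variations of its discretizations.

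Put $\kappa=3\beta/\eta^2\le\frac12$, and write $R(B,H)=P(BH)/\{P(B)P(H)\}$ for any two events. Lemma 2 gives $\|P_{V|B}-P_V\|\le\kappa\eta$ and $\|P_{U|H}-P_U\|\le\kappa\eta$. By these bounds and the definition of $\beta$, each of $R(B,H^\pm)$, $R(B^+,H)$ and $R(B^+,H^\pm)$ lies within $\kappa$ of $1$. Now (3.7) yields

$$\frac{(1-\kappa)^2}{1+\kappa}\le R(B,H)\le\frac{(1+\kappa)^2}{1-\kappa}.$$

Thus $P(BH)>0$ and $|R(B,H)-1|\le7\kappa$.

Under $P(\cdot|B)$ the vector $(U,V)$ is again totally positive. By (3.3), its coefficient $\beta$ is at most $2\kappa\eta$, and $P(H^\pm|B)\ge\eta/2$. Apply Lemma 2 to this conditional law, with the roles of $U$ and $V$ interchanged. We obtain

$$\|P_{UV|BH}-P_{U|B}\otimes P_{V|BH}\|\le12\kappa.$$

Conditioning in the opposite order and taking marginals gives $\|P_{V|BH}-P_{V|H}\|\le12\kappa$. Hence

$$\|P_{UV|BH}-P_{U|B}\otimes P_{V|H}\|\le24\kappa.$$

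The left side of (3.6) is therefore at most $(7\kappa+48\kappa)P(B)P(H)$. □

We return to the field and define the $\mathcal F$-measurable variables

$$D_i=\prod_{q\in Q}\{I(\xi_{q+i}\in I_q)+I(\xi'_{q+i}\in I_q)\}.$$

**Lemma 4.** *Under A1 and A2 there are $h_0,k_0,C$ such that, for $h\le h_0$, we have $ED_0\le Ch^d$ and, for $k\ne0$,*

$$\sum_{s\in A}\sum_{t\in A+k}E(D_0D_k\sigma_s\sigma_t)\le Ch^{2d}\tau(k)+Ch^{d+1}I(\|k\|\le k_0).\tag{3.8}$$

**Proof.** Fix distinct indices $q_1+i_1,\dots,q_l+i_l$ with $q_j\in Q$. By A2(ii) and (iii), the event that each of these coordinates lies on a prescribed side of its interval $I_{q_j}$ has probability bounded away from zero as $h\to0$. Induction using (3.5) and the bounded marginal densities gives, for small $h$,

$$P(\xi_{q_j+i_j}\in I_{q_j},\ 1\le j\le l)\le Ch^l.\tag{3.9}$$

We use (3.9) for only finitely many choices of indices. Expanding $D_0$ shows that $ED_0\le Ch^d$.

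Choose $h_0$ and $\eta>0$ such that $P(B^\pm)\ge\eta$ for all $h\le h_0$ and all windows $B=\{\xi_q\in I_q,\ q\in Q_1\}$ with $Q_1\subset Q$. By Lemma 1(c) and A2(i), there is $k_0$ such that, for $\|k\|>k_0$, the sets $A$ and $A+k$ are disjoint and

$$\beta(Z_0,Z_k)\le2^{|A|}\tau(k)\le\eta^2/6.$$

For such $k$, expand $D_0D_k$ into $4^d$ terms indexed by $Q_1,Q_2\subset Q$. In each term, $(Z_0,Z_k)$ is restricted to the windows given by $Q_1,Q_2$. Its independent copy $(Z_0',Z_k')$ is restricted to those given by $Q\setminus Q_1,Q\setminus Q_2$.

Replace the law of each of these two pairs, one after the other, by $P_{Z_0}\otimes P_{Z_k}$. By (3.6), (3.9) and stationarity, the expectation of the term times $\sigma_s\sigma_t$ changes by at most

$$C\tau(k)\,h^{|Q_1|+|Q_2|}\,h^{2d-|Q_1|-|Q_2|}=C\tau(k)h^{2d}.$$

After the replacement, the $4^d$ terms add up to $E(D_0\sigma_s)E(D_k\sigma_t)$, which is zero by symmetry. This proves (3.8) for $\|k\|>k_0$.

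For $0<\|k\|\le k_0$, choose $q\in Q$ with $q+k\notin Q$. Then

$$D_0D_k\le2^{d-1}D_0\{I(\xi_{q+k}\in I_q)+I(\xi'_{q+k}\in I_q)\}.$$

After decreasing $h_0$ if necessary, (3.9) bounds the expectation by $Ch^{d+1}$. □

The last lemma controls oscillations in $y$. Let $K:\mathbf R^A\to\{0,1\}$ be Borel, let $c>0$, and put

$$\phi_y(z)=K(z)I(g(z)\le y),\qquad \mathbb G_n(y)=c\sum_{i\in\Lambda_n}\{\phi_y(Z_i)-E\phi_y(Z_0)\}.$$

Let $\sigma^{(i)}=(\sigma_{s+i})_{s\in A}$. For $u\in\{-1,0,1\}^A$, let $Z_i(u)$ have $s$th coordinate $\xi_{s+i}\vee\xi'_{s+i}$ if $u_s=1$, and $\xi_{s+i}\wedge\xi'_{s+i}$ otherwise. Let $\omega$ be either of the functions

$$v\mapsto2\sum_sv_s,\qquad v\mapsto2\sum_sv_s+I(v=u)-I(v=-u).$$

Both are odd and nondecreasing on $\{-1,0,1\}^A$. For each of these $2\cdot3^{|A|}$ pairs $(u,\omega)$ and each Borel set $J\subset\mathbf R$, define

$$\zeta_i(J)=K(Z_i(u))\,I\{g(Z_i(u))\in J\}\,\omega(\sigma^{(i)}),\qquad W(J)=c\sum_{i\in\Lambda_n}\zeta_i(J).$$

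We write $\mathrm{osc}_J\,G=\sup_{y,y'\in J}|G(y)-G(y')|$.

**Lemma 5.** *Suppose that A1 holds. Let $\mathcal J$ be a finite family of disjoint open intervals and let $\epsilon\ge0$. Then $EW(J)=0$, $\sum_{J\in\mathcal J}EW(J)^2\le EW(\mathbf R)^2$, and*

$$E\max_{J\in\mathcal J}(\mathrm{osc}_J\,\mathbb G_n)^2\le C\epsilon^2+C\sum_{u,\omega}\sum_{J\in\mathcal J}E(|W(J)|-\epsilon)_+^2,\tag{3.10}$$

*where $C$ depends only on $|A|$.*

**Proof.** Given $\mathcal F$, the $Z_i(u)$ are constant, and the variables $\omega(\sigma^{(i)})$ are centered and associated by Lemma 1(a). This gives the first two assertions.

Let $\mathbb G_n'$ be built from $\xi'$. By Jensen's inequality, it suffices to prove (3.10) for $\mathbb G_n-\mathbb G_n'$. Since $Z_i=Z_i(\sigma^{(i)})$ and $Z_i'=Z_i(-\sigma^{(i)})$,

$$\phi_y(Z_i)-\phi_y(Z_i')=\sum_u\phi_y(Z_i(u))\{I(\sigma^{(i)}=u)-I(\sigma^{(i)}=-u)\}.$$

Thus $\mathbb G_n-\mathbb G_n'$ is a signed sum of the $2\cdot3^{|A|}$ processes $y\mapsto W((-\infty,y])$. We treat one of them.

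Condition on $\mathcal F$ and fix $J$. List the terms $c\zeta_i(J)$ as $w_1,\dots,w_n$ in increasing order of $g(Z_i(u))$. Let $T_0=0,T_1,\dots,T_n$ be their partial sums, and put $M^\pm=\max_l(\pm T_l)$. Then $T_n=W(J)$, and the oscillation on $J$ is at most

$$M^++M^-\le2\epsilon+(M^+-\epsilon)_++(M^--\epsilon)_+.$$

We now follow Newman and Wright [19]. For $t>0$, let $\rho$ be the first $l$ with $T_l\ge t+\epsilon$. The indicator of $\{\rho<l\}$ is nondecreasing in the $w_j$. By association,

$$E\{(T_n-T_\rho)I(\rho\le n)\}=\sum_lE\{w_lI(\rho<l)\}\ge0.$$

Consequently

$$tP(M^+-\epsilon\ge t)\le E\{(T_n-\epsilon)_+I(M^+-\epsilon\ge t)\}.$$

Integration in $t$ and the Cauchy–Schwarz inequality give $E(M^+-\epsilon)_+^2\le4E(T_n-\epsilon)_+^2$. The same argument applies to the associated variables $-w_j$. Summing over $J$ and removing the conditioning proves (3.10). □

## 4. Proofs of the theorems

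For complex variables of modulus one, telescoping gives

$$\Big|E\prod_j\vartheta_j-\prod_jE\vartheta_j\Big|\le\sum_j\Big|\mathrm{Cov}\Big(\prod_{l<j}\vartheta_l,\ \vartheta_j\Big)\Big|,\tag{4.1}$$

where covariance is bilinear. Taking real and imaginary parts shows that (3.2) holds for complex functions with a larger constant.

We also use the doubled field $(\xi,\xi')$. It satisfies A1, and its coefficient in (2.1), based on both copies of $A$, is $2\tau(k)$. If $\xi$ satisfies A2, then so does the doubled field, whichever copy is chosen for each design coordinate $q\in Q$.

**Proof of Theorem 2.** If $D_i=0$, then $\phi(Z_i)$ is zero and stays zero under all exchanges. Otherwise $D_i\ge1$. Hence the exchange at $s$ changes $\phi(Z_i)$ by at most $2D_iI(s\in A+i)$. Put

$$\Gamma_n=\frac1{nh^d}\sum_{i\ne j}\ \sum_{s\in A+i}\ \sum_{t\in A+j}E(D_iD_j\sigma_s\sigma_t),$$

where $i,j\in\Lambda_n$. All terms are nonnegative by Lemma 1(a), and $\Gamma_n\le C(h+h^d\chi_n)$ by Lemma 4. Applying (3.2) to each $\mathrm{Cov}\{\phi(Z_i),\phi(Z_j)\}$ with $i\neq j$ proves (2.10).

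Order $\Lambda_n$ arbitrarily. Put $u_n=u(nh^d)^{-1/2}$ and $\vartheta_j=\exp\{\mathrm iu_n\phi(Z_j)\}$. Apply (3.2) to the $j$th covariance in (4.1), with

$$a_s=2|u_n|\sum_{l<j}D_lI(s\in A+l),\qquad b_t=2|u_n|D_jI(t\in A+j).$$

The sum of these bounds is at most $Cu^2\Gamma_n$. Centering multiplies both characteristic functions by the same number of modulus one, so (2.9) follows. □

**Proof of Theorem 3.** Take $K\equiv1$ and $c=n^{-1/2}$, so that $\mathbb G_n=n^{1/2}(F_n-F)$.

(a) An exchange at $s\in A+i$ changes $\omega(\sigma^{(i)})$ by at most $6$. By (3.1),

$$EW(\mathbf R)^2\le9\chi_n.\tag{4.2}$$

Since $\mathbb G_n(-\infty)=0$, Lemma 5 with $\mathcal J=\{\mathbf R\}$ and $\epsilon=0$ gives (2.11). For the lower bound, note that

$$\frac1n\sum_iF(Y_i)-\frac12=-\int(F_n-F)\,dF.$$

By (2.2), the left side has variance at least $\chi_n/(12n)$.

(b) We first prove a central limit theorem for an arbitrary bounded Borel function $\phi$, using Newman's blocking [18]. By (3.2),

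$$|\mathrm{Cov}\{\phi(Z_0),\phi(Z_k)\}|\le2\|\phi\|_\infty^2\tau(k).\tag{4.3}$$

Hence the variance of $n^{-1/2}\sum_i\{\phi(Z_i)-E\phi(Z_0)\}$ tends to $s^2=\sum_k\mathrm{Cov}\{\phi(Z_0),\phi(Z_k)\}$.

Cut $\Lambda_n$ into cubes of side $\ell$, with incomplete cubes at the boundary. At most $n\min(1,\|k\|_1/\ell)$ pairs $(i,i+k)$ in $\Lambda_n$ lie in different blocks. By (4.1) and (3.2), making the blocks independent changes the characteristic function of the normalized sum by at most

$$Cu^2\sum_k\tau(k)\min(1,\|k\|_1/\ell).$$

This tends to zero as $\ell\to\infty$. For fixed $\ell$, the independent bounded blocks satisfy the central limit theorem, with a limiting variance that tends to $s^2$ as $\ell\to\infty$. The normalized sum therefore tends to $N(0,s^2)$. The Cramér–Wold device gives the finite-dimensional limits of $\mathbb G_n$.

For tightness, apply the same result to the doubled field. Each $W(J)$ tends to some $N(0,s_J^2)$, with convergence of second moments. Since $(|x|-\epsilon)_+^2\le x^4/\epsilon^2$ for $\epsilon>0$,

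$$\lim_nE(|W(J)|-\epsilon)_+^2\le3s_J^4/\epsilon^2.$$

Let $\mu$ be the sum over $u$ of the laws of $g(Z_0(u))$. Given $\delta>0$, remove finitely many points from $\mathbf R$ so that each remaining open interval $J$ has $\mu(J)\le\delta$. Lemma 5 and (4.2) give $\sum_Js_J^2\le C$. The Cauchy–Schwarz inequality and (4.3) for the doubled field give $s_J^2\le C\sum_k\min\{\delta,\tau(k)\}$. By (3.10),

$$\limsup_nE\max_J(\mathrm{osc}_J\,\mathbb G_n)^2\le C\epsilon^2+C\epsilon^{-2}\sum_k\min\{\delta,\tau(k)\}.$$

The right side is made arbitrarily small by choosing first $\epsilon$ and then $\delta$. The intervals and the removed points form a finite partition of $\mathbf R$. Finite-dimensional convergence and asymptotically small oscillations on finite partitions imply weak convergence to a tight limit [22, Theorems 1.5.4 and 1.5.6]. □

**Proof of Theorem 1.** Write $h=h_n$, $\theta=\theta(x_0)$ and $f_0=f(\theta|x_0)$. Take $K(z)=I(\|z_Q-x_0\|\le h)$ and $c=(nh^d)^{-1/2}$. By A3,

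$$p_n:=EK_0\sim\lambda h^d,\qquad\sup_y|F_h(y)-F(y|x_0)|\le Mh,\qquad F(\theta|x_0)=\tfrac12.\tag{4.4}$$

Put $\psi_y=\phi_y-\frac12K$. Then $E\psi_y(Z_0)=p_n\{F_h(y)-\frac12\}$ and $E\psi_y(Z_0)^2=p_n/4$. On $\{N_n>0\}$,

$$\theta_n(x_0)\le y\iff\sum_i\psi_y(Z_i)\ge0.\tag{4.5}$$

(a) Let $e_n$ be the rate in (2.3). It tends to zero because $\chi_n=o(n)$. By (2.10), the variances of $N_n$ and $\sum_i\psi_y(Z_i)$ are at most

$$Cnh^d(1+h^d\chi_n)\le C(nh^de_n)^2.$$

In particular, $N_n/(nh^d)\to\lambda$ in probability.

Fix $t\ge4M/f_0$ with $t>0$, and let $y=\theta\pm te_n$. By (4.4) and A3(ii), $\pm\{F_h(y)-\frac12\}\ge tf_0e_n/2$ for large $n$. Now (4.5) and Chebyshev's inequality give

$$\limsup_nP(|\theta_n(x_0)-\theta|>te_n)\le C/t^2,$$

which proves (2.3).

(b) Assume (2.4), and let $\varphi_n$ be uniformly bounded $h$-window functions. Then $h^{-d}\{E\varphi_n(Z_0)\}^2\to0$. Theorem 2 and the Lindeberg theorem show that, if $h^{-d}E\varphi_n(Z_0)^2\to s^2$, then

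$$S_n(\varphi_n)\xrightarrow{d}N(0,s^2),\qquad ES_n(\varphi_n)^2\to s^2.\tag{4.6}$$

The sequence $h^{-d}E\varphi_n(Z_0)^2$ is always bounded. Passing to subsequences, we obtain for every $\epsilon>0$

$$E(|S_n(\varphi_n)|-\epsilon)_+^2\le3\epsilon^{-2}\{h^{-d}E\varphi_n(Z_0)^2\}^2+o(1).\tag{4.7}$$

By (4.4) and (4.6), the finite-dimensional limits of $\mathbb G_n(y)=S_n(\phi_y)$, $y\in(-\infty,\infty]$, are centered Gaussian with covariance $\lambda F(y\wedge y'|x_0)$.

To prove tightness, define

$$\mu_n(J)=h^{-d}\sum_uE\big[K(Z_0(u))\,I\{g(Z_0(u))\in J\}\big].$$

Since $K(Z_0(u))\le D_0$, Lemma 4 gives $\mu_n(\mathbf R)\le C$. Fix $0<\epsilon<1$. We can choose at most $N=\lceil C\epsilon^{-4}\rceil$ cut points, depending on $n$, so that each remaining open interval $J$ has $\mu_n(J)\le\epsilon^4$.

Split $\zeta_i(J)$ into $2^d$ parts according to the set $Q_1$ of those $q\in Q$ for which the $q$th coordinate of $Z_i(u)$ equals $\xi_{q+i}$. The part for $Q_1$ vanishes unless $\xi_{q+i}\in I_q$ for $q\in Q_1$ and $\xi'_{q+i}\in I_q$ for $q\in Q\setminus Q_1$. It is thus a bounded $h$-window function of the doubled field, with second moment at most $Ch^d\mu_n(J)$.

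Since $EW(J)=0$, the variable $W(J)$ is the sum of the $2^d$ corresponding centered sums. Apply (4.7) for the doubled field to each of them, with $2^{-d}\epsilon$ in place of $\epsilon$. The number of intervals is bounded in $n$, so

$$\sum_JE(|W(J)|-\epsilon)_+^2\le C\epsilon^{-2}\sum_J\mu_n(J)^2+o(1)\le C\epsilon^2+o(1).$$

By Lemma 5,

$$\limsup_nE\max_J(\mathrm{osc}_J\,\mathbb G_n)^2\le C\epsilon^2.\tag{4.8}$$

It remains to make the partition independent of $n$. Given $\delta>0$, remove finitely many fixed points so that each remaining open interval $J'$ has mass at most $\delta$ under $F(\cdot|x_0)$. An interval $J'$ that contains none of the earlier cut points lies inside some $J$. The other intervals $J'$ are divided by those cut points into at most $3N$ pieces in all, each a point or a subinterval of some $J$.

Choose one representative in each piece. For representatives $y,y'$ in the same $J'$, (2.10) and (4.4) give

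$$E\{\mathbb G_n(y)-\mathbb G_n(y')\}^2\le\lambda\delta+o(1).$$

Together with (4.8), this yields

$$\limsup_nE\max_{J'}(\mathrm{osc}_{J'}\,\mathbb G_n)^2\le C\epsilon^2+CN^2\delta.$$

Choose first $\epsilon$ and then $\delta$ small. As in the proof of Theorem 3, $\mathbb G_n$ converges weakly to $\lambda^{1/2}\mathbb W(F(\cdot|x_0))$, where $\mathbb W$ is a standard Brownian motion. On $\{N_n>0\}$,

$$(nh^d)^{1/2}\{F_n(y|x_0)-F_h(y)\}=\frac{nh^d}{N_n}\{\mathbb G_n(y)-F_h(y)\mathbb G_n(\infty)\}.$$

Thus (2.5) follows from (4.4) and $N_n/(nh^d)\to\lambda$.

(c) The first assertion follows from (4.4), because $(nh^d)^{1/2}h\to0$. For the second, put $y_n=\theta+t(nh^d)^{-1/2}$. Then

$$(nh^d)^{-1/2}\,nE\psi_{y_n}(Z_0)\to\lambda f_0t,$$

and $S_n(\psi_{y_n})\xrightarrow{d}N(0,\lambda/4)$ by (4.6). By (4.5),

$$P\{(nh^d)^{1/2}(\theta_n(x_0)-\theta)\le t\}\to\Phi(2\lambda^{1/2}f_0t),$$

which is (2.6). □
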